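\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[left=25mm,right=25mm,top=25mm,bottom=30mm]{geometry}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{statement}{Statement}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\def\eps{\varepsilon}
\def\1{\mathbf{1}}
\def\E{\mathbb{E}}
\def\Z{\mathbb{Z}}
\def\gen{\mathcal{L}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{On the decay of the inverse of a monotone triangular matrix of Abel type without Toeplitz structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study lower triangular matrices whose elements are comparable to $(1+i-j)^{-\alpha}$, $0<\alpha<1$, and decrease away from the diagonal along rows and columns, with a uniformly strict first step.
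No Toeplitz structure, smoothness or convexity is assumed.
We prove that the inverse matrix is bounded on $l^p$ for $1<p<\infty$, and that this can fail for $p=1$ and $p=\infty$.
With $\sigma(\alpha)=\sum_{k\geq0}(1-k\alpha)_+$, the worst growth of the $1$--norm of the inverse of an $n\times n$ section is $(\log n)^{\sigma(\alpha)+o(1)}$.
The worst decay of the elements of the inverse at distance $n$ from the diagonal is $n^{-\alpha}(\log n)^{\sigma(2\alpha)+o(1)}$.
This gives a counterpart of Jaffard's theorem for slow decay.
\par {\it AMS:} 15A09, 15A60, 45E10, 60J27
\end{abstract}

\section{Introduction}
Let $A$ be a half--infinite lower triangular matrix with non-zero diagonal,
\begin{equation}\nonumber
 A = \begin{bmatrix}
       a_{00} & & & \\
       a_{10} & a_{11} & & \\
       a_{20} & a_{21} & a_{22} & \\
       \cdot & \cdot & \cdot & \cdot
     \end{bmatrix}.
\end{equation}
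We write $B=A^{-1}=[b_{ij}]$ and denote the leading $n\times n$ submatrix of $A$ by $A_n$.
Such matrices appear when a Volterra equation of the first kind is discretised, and in general they are not Toeplitz.
For a monotone kernel of Abel type it is natural to put
$$
t_k=(1+k)^{-\alpha},\qquad 0<\alpha<1,
$$
and to assume that for some $\Lambda\geq1$ and all $i\geq j$
\begin{gather}
 \Lambda^{-1}t_{i-j}\leq a_{ij}\leq\Lambda t_{i-j}, \label{size}\\
 a_{i+1,j}\leq a_{ij},\qquad a_{i,j-1}\leq a_{ij}, \label{mono}\\
 a_{ii}-a_{i+1,i}\geq\Lambda^{-1},\qquad a_{ii}-a_{i,i-1}\geq\Lambda^{-1}. \label{gap}
\end{gather}
For a Toeplitz matrix the last two conditions amount to $a_0>a_1\geq a_2\geq\ldots$

Earlier results on the inverse matrix fall into three groups.
\begin{enumerate}
\item \emph{Fast decay.}
Jaffard~\cite{jaffard} proved that if $|a_{ij}|\leq C(1+|i-j|)^{-\alpha}$ with $\alpha>1$ and $A$ is invertible on $l^2$, then $B$ satisfies a bound of the same form.
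He needs no Toeplitz structure.
His theorem and its quantitative versions, e.g.~\cite{gk}, concern algebras of bounded operators, whereas our $A$ is unbounded on every $l^p$.
\item \emph{Monotone Toeplitz matrices.}
When the elements have a positive limit, $\|B\|_1$ was estimated in~\cite{vecchio,bmf}.
For slow decay, Ford, Savostyanov and Zamarashkin~\cite{fsz} showed that the elements of $B$ tend to zero, and that $\|B\|_1=2/a_0$ if the sequence is also log--convex.
For resolvents of convolution kernels the role of convexity is studied in~\cite{sw,grip}.
\item \emph{General monotone matrices.}
Berenhaut and Fletcher~\cite{bf} obtained elementwise bounds by recurrence techniques.
Under the analogue $a_{i-1,j}a_{i,j-1}\geq a_{ij}a_{i-1,j-1}$ of log--convexity, the off-diagonal elements of $B$ are non-positive, see~\cite{ltz} and~\cite[Lemma 4.3]{fl}.
This sign pattern is used in the analysis of variable--step schemes.
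\end{enumerate}

A comparison of~\cite{fsz} with~\cite{jaffard} suggests a question.
Does the theory of slow decay need the Toeplitz structure, or are the size and the monotonicity of the elements enough?
Conditions \eqref{size}--\eqref{gap} provide neither a symbol nor a sign pattern, and we know of no earlier result which derives from them that $B$ is bounded on any $l^p$.

We prove that under \eqref{size}--\eqref{gap} \emph{the matrix $B$ is bounded on $l^p$ for all $1<p<\infty$}.
The elements of $B$ and the two remaining norms are governed by the piecewise linear function
$$
\sigma(\alpha)=\sum_{k=0}^\infty(1-k\alpha)_+,\qquad z_+=\max(z,0).
$$
Namely, for every $\eps>0$ and $n\geq2$,
$$
|b_{j+n,j}|\leq C n^{-\alpha}(\log n)^{\sigma(2\alpha)+\eps},\qquad
\|A_n^{-1}\|_1+\|A_n^{-1}\|_\infty\leq C(\log n)^{\sigma(\alpha)+\eps},
$$
and \emph{neither $\sigma(2\alpha)$ nor $\sigma(\alpha)$ can be replaced by a smaller number}.
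For $\alpha\geq1/2$ these exponents equal $1$ and $2-\alpha$.
In particular, $B$ need not be bounded on $l^1$ or $l^\infty$, and Jaffard's conclusion survives only up to a power of the logarithm.

Section~\ref{DEF} relates $A$ to two Markov chains.
In Section~\ref{COL} a coupling argument gives a first estimate for sums of adjacent columns of $B$.
In Section~\ref{DEC} we improve it to the two bounds above, and in Section~\ref{LP} we deduce the boundedness on $l^p$.
Section~\ref{EX} contains the examples which show that the exponents are sharp.

\section{Preliminaries and definitions}\label{DEF}
We extend $A$ to all integers $i\geq j$, setting $a_{ij}=\Lambda^{-1}t_{i-j}$ for $j<0$.
Then \eqref{size}--\eqref{gap} hold on $\Z$ with $\Lambda/(1-2^{-\alpha})$ in place of $\Lambda$.
Products and inverses of lower triangular matrices involve only finite sums, and the inverse of a diagonal block of $A$ is the same block of $B$.
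Therefore in Sections~\ref{DEF}--\ref{LP} we assume that \eqref{size}--\eqref{gap} hold on $\Z$.
These conditions are invariant under shifts of the indices and under the \emph{reflection} $a_{ij}\mapsto a_{-j,-i}$, which commutes with inversion.
So every result about columns has a counterpart for rows.

An \emph{interval} is a set of consecutive integers.
For an interval $J$ we denote its cardinality by $|J|$ and its indicator by $\1_J$, and we put $x(J)=\sum_{k\in J}x_k$.
The unit vectors are $e_k$, and $\|\cdot\|_p$ is the $l^p$ norm or the induced matrix norm.
Positive constants $c,C$ depend only on $\alpha$, $\Lambda$ and the auxiliary parameters of the statement at hand.

\begin{definition}
Let $S$ be the lower triangular matrix of ones.
The \emph{fundamental matrices} of $A$ are $U=SB$ and $V=BS$.
\end{definition}
In the Toeplitz case both coincide with the fundamental matrix of~\cite{fsz}.
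In~\cite{fl} they are called complementary kernels.
The identity $UA=S$ reads
\begin{equation}\label{eq:ua}
\sum_{k=j}^i u_{ik}a_{kj}=1\qquad\mbox{for}\quad j\leq i.
\end{equation}

\begin{definition}
The \emph{descending chain} is the continuous--time Markov chain on $\Z$ which jumps from $i$ to $j<i$ at rate $a_{i,j+1}-a_{ij}$.
The \emph{ascending chain} jumps from $j$ to $i>j$ at rate $a_{i-1,j}-a_{ij}$.
\end{definition}
The two chains are dual in the sense of Siegmund~\cite{siegmund}.
At a site $k$, the jumps longer than $r\geq0$ have total rate $a_{k,k-r}$ for the first chain and $a_{k+r,k}$ for the second.
The generators are $-AS^{-1}=-U^{-1}$ and $-(S^{-1}A)^T=-(V^{-1})^T$.
Hence $u_{ij}$ is the expected time spent at $j$ by the descending chain started at $i$, and $v_{ij}$ is the expected time spent at $i$ by the ascending chain started at $j$.
In particular, $U$ and $V$ are non-negative.

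\begin{statement}\label{jump}
There is an integer $K\geq2$, depending only on $\alpha$ and $\Lambda$, with the following property.
For both chains, at every site and for every integer $r\geq1$, the jumps with length in $[r/K,r]$ have total rate at least $\Lambda^{-1}r^{-\alpha}$.
\end{statement}
\begin{proof}
Take $K$ with $(K/2)^\alpha\geq\Lambda^2+1$.
For $r\leq K$ use the unit jumps and~\eqref{gap}.
For $r>K$ we have $\lceil r/K\rceil\leq2r/K$, so the rate is at least $\Lambda^{-1}(2r/K)^{-\alpha}-\Lambda r^{-\alpha}\geq\Lambda^{-1}r^{-\alpha}$.
\end{proof}

\begin{statement}
Let $\pi_k=u_{ik}$ be a row of $U$. For every interval $J$ and all integers $k$ and $r\geq1$,
\begin{subequations}
\begin{align}
\pi(J)&\leq\Lambda|J|^\alpha, \label{eq:up}\\
\pi((i-r,i])&\geq cr^\alpha, \label{eq:low}\\
\pi([k,k+2r))&\leq C\pi([k,k+r)). \label{eq:dbl}
\end{align}
\end{subequations}
\end{statement}
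\begin{proof}
Equation~\eqref{eq:ua} with $j=\min J$ gives~\eqref{eq:up}.
Summing~\eqref{eq:ua} over $j\in(i-r,i]$ we get $r\leq Cr^{1-\alpha}\pi((i-r,i])$, which is~\eqref{eq:low}.

To prove~\eqref{eq:dbl}, start the descending chain anywhere in $J'=[k+r,k+2r)$.
Put $\rho=\lceil r/2\rceil$ and call a jump long if its length is at least $\rho/K$.
By Statement~\ref{jump}, each long jump has length at most $\rho$ with conditional probability at least $(1+\Lambda^2)^{-1}$.
So with probability at least $(1+\Lambda^2)^{-2K}$ this is true for the first $2K$ long jumps.
They cover a distance of at least $r$, and on this event the chain visits $[k+r-\rho,k+r)$.
By~\eqref{eq:low}, it then spends an expected time of at least $c(r/2)^\alpha$ in $[k,k+r)$.

Now let $\omega$ be the probability that the chain started at $i$ visits $J'$.
The strong Markov property gives $\pi([k,k+r))\geq c\omega r^\alpha$ and, with~\eqref{eq:up}, $\pi(J')\leq\Lambda\omega r^\alpha$.
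\end{proof}

\section{Sums of adjacent columns of the inverse matrix}\label{COL}
A sum of adjacent columns of $B$ is a difference of two columns of $V$, so it can be estimated by coupling two ascending chains.
We measure the distance between them in a coordinate which makes it a supermartingale, and apply a concave power.
Both devices are known in other settings, see~\cite{dknp,lr,mp}.
Here the coordinate comes from the dual chain and is controlled by~\eqref{eq:dbl}.

\begin{theorem}\label{thm:col}
Under \eqref{size}--\eqref{gap} there is $\gamma=\gamma(\alpha,\Lambda)\in(0,1)$ such that for all finite intervals $J\subset I$
$$
\sum_{i\in I}\Big|\sum_{j\in J}b_{ij}\Big|+\sum_{j\in I}\Big|\sum_{i\in J}b_{ij}\Big|
\leq C|J|^\alpha\Big(1+\log\frac{|I|}{|J|}\Big)^{1/\gamma}.
$$
In particular, for every $0<\beta<\alpha$ the left--hand side is at most $C|I|^{\alpha-\beta}|J|^\beta$.
\end{theorem}
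\begin{proof}
By symmetry it is enough to treat the first sum, with $J=[0,r)$.
Put $x=B\1_J=Ve_0-Ve_r$.

\emph{Step 1: the coupling.}
Define a chain $(X,Y)$ started at $(0,r)$.
From a state $(k,l)$ with $k<l$ it has two kinds of moves.
\begin{itemize}
\item[(i)] For $k<k'\leq l$ it moves to $(k',l)$ at rate $a_{k'-1,k}-a_{k'k}$.
\item[(ii)] At rate $a_{ll}$ it draws $\xi$ uniformly from $(0,a_{ll})$ and moves to $(k',l')$.
Here $l'=\min\{i\geq l:a_{il}\leq\xi\}$.
If $\xi<a_{lk}$ then $k'=\min\{i\geq l:a_{ik}\leq\xi\}$, and otherwise $k'=k$.
\end{itemize}
Once $X=Y$, the coordinates move together.
Each coordinate is an ascending chain, and $X\leq Y$ at all times because $a_{ik}\leq a_{il}$.
Since $x_i$ is the difference of the expected times which $X$ and $Y$ spend at $i$,
\begin{equation}\label{eq:theta}
\sum_{i<N}|x_i|\leq2\Theta(N),
\end{equation}
where $\Theta(N)$ is the expected total time during which $X<Y$ and $X<N$.
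The counterpart of~\eqref{eq:up} for $V$ gives $\Theta(r)\leq\Lambda r^\alpha$.

\emph{Step 2: a supermartingale.}
Fix $N\geq r$, and put $\pi_j=u_{4N,j}$ and $M(k,l)=\pi([k,l))$.
Since $US=SV$, we have $\pi([k,\infty))=\sum_{i\leq4N}v_{ik}$.
This is the expected time which the ascending chain started at $k$ spends in $(-\infty,4N]$.
For the generator $\gen$ of the pair we therefore obtain
\begin{equation}\label{eq:super}
\gen M(k,l)=-\1_{k\leq4N}+\1_{l\leq4N}\leq0.
\end{equation}

Let $0\leq k<2N$ and $k<l$.
Put $\Delta=\min(l,4N+1)-k$, so that $M=\pi([k,k+\Delta))$.
Write the constant in~\eqref{eq:dbl} as $2^d$ with $d\geq1$.
Repeated use of~\eqref{eq:dbl}, followed by~\eqref{eq:low}, gives
\begin{equation}\label{eq:M}
M\geq c(\Delta/N)^d\,\pi([k,4N])\geq c(\Delta/N)^dN^\alpha.
\end{equation}
Set $\gamma=\alpha/d$ and $\Psi(z)=1+\gamma(z-1)-z^\gamma$.
This function is non-negative for $z\geq0$ and strictly decreasing on $[0,1]$.
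If $M'$ denotes the value of $M$ after a move, then
$$
\gen(M^\gamma)=\gamma M^{\gamma-1}\gen M-M^\gamma\sum_{\rm moves}(\mbox{rate})\cdot\Psi(M'/M).
$$
The moves (i) with $\Delta/K\leq k'-k\leq\Delta$ have total rate at least $\Lambda^{-1}\Delta^{-\alpha}$.
For these moves $M-M'=\pi([k,k'))\geq cM$ by~\eqref{eq:dbl}.
Together with~\eqref{eq:super} and~\eqref{eq:M} this yields
$$
\gen(M^\gamma)\leq-c\Delta^{-\alpha}M^\gamma\leq-cN^{-\alpha(1-\gamma)}.
$$
The rates are bounded, and so is $M$ for $k\geq0$.
By Dynkin's formula, from any state $0\leq k\leq l$ the expected time until $X=Y$ or $X\geq2N$ is at most
\begin{equation}\label{eq:time}
CN^{\alpha(1-\gamma)}M(k,l)^\gamma.
\end{equation}

\emph{Step 3: a recurrence for $\Theta$.}
Let $M_*$ be the value of $M$ at the first moment when $X\geq N$, and let $P$ be the probability that $X<Y$ at this moment.
By~\eqref{eq:super} and~\eqref{eq:up}, $\E M_*\leq M(0,r)\leq\Lambda r^\alpha$.
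From~\eqref{eq:time} and H\"older's inequality,
$$
\Theta(2N)-\Theta(N)\leq CN^{\alpha(1-\gamma)}\E M_*^\gamma\leq Cr^{\alpha\gamma}(N^\alpha P)^{1-\gamma}.
$$
To estimate $P$, add up $\min(\mbox{length},N)$ over the jumps of $X$ made from states with $X<Y$ and $X<N$.
With probability at least $P$ the total is at least $N$.
At a site $k$ the total grows at the mean rate $\sum_{s=0}^{N-1}a_{k+s,k}\leq CN^{1-\alpha}$.
Hence $NP\leq CN^{1-\alpha}\Theta(N)$, and
$$
\Theta(2N)\leq\Theta(N)+Cr^{\alpha\gamma}\Theta(N)^{1-\gamma}.
$$
By concavity $\Theta(2N)^\gamma\leq\Theta(N)^\gamma+Cr^{\alpha\gamma}$, so $\Theta(2^sr)\leq Cr^\alpha(1+s)^{1/\gamma}$ for $s\geq0$.
Since $x_i=0$ for $i<0$, the theorem follows from~\eqref{eq:theta}.
\end{proof}

\section{The decay of elements of the inverse matrix}\label{DEC}
Theorem~\ref{thm:col} already bounds $\|A_n^{-1}\|_1$ by a power of $\log n$, but this power depends on $\Lambda$.
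To find the correct one we count the oscillations of the partial sums of a column.

\begin{definition}
For a sequence $x$ on a finite interval, an integer $m\geq1$ and $0\leq\theta\leq1$, put
$$
\nu_m(x)=\max\sum_l|x(J_l)|,\qquad [x]_\theta=\sup_{m\geq1}m^{\theta-1}\nu_m(x),
$$
where the maximum is over all families of at most $m$ disjoint intervals $J_l$.
We also write $\var g=\sum_k|g_{k+1}-g_k|$.
\end{definition}
The numbers $\nu_m(x)$ form the modulus of variation~\cite{chant} of the partial sums of $x$.
They do not increase when $x$ is restricted to a subinterval.
Since $\nu_{km}\leq k\nu_m$ and $\nu_m(x)\leq\|x\|_1$,
\begin{equation}\label{eq:int}
[x]_0=\nu_1(x),\qquad[x]_1=\|x\|_1,\qquad\nu_1(x)\leq[x]_\theta\leq\nu_1(x)^{1-\theta}\|x\|_1^\theta.
\end{equation}
The next lemma is a matrix form of an inequality of L.~C.~Young~\cite{young}.
Its proof is given in the Appendix.

\begin{lemma}\label{young}
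Let all sequences and matrices be indexed by one finite interval.

(a) If $\|g\|_\infty\leq H$ and $\var g\leq Hm$, then $|\langle g,x\rangle|\leq6H\nu_m(x)$.

(b) Suppose that every row and every column $g$ of a matrix $G$ satisfies $\|g\|_\infty\leq H$ and $\var g\leq H$.
If $\theta,\theta'\in[0,1]$ and either $\theta+\theta'>1$ or $(\theta,\theta')=(0,1)$, then
$$
|\langle y,Gx\rangle|\leq CH[y]_{\theta'}[x]_\theta.
$$
\end{lemma}

We now show that away from the support of the right--hand side, a solution of $Ax=f$ gains almost $\alpha$ in the scale $[\,\cdot\,]_\theta$.

\begin{lemma}\label{smooth}
Let $f$ be supported in $[0,N)$, let $x$ be the restriction of $Bf$ to $[0,4N)$, and let $W=[2N,4N)$.
If $0\leq\theta<\mu\leq1$ and $\mu<\theta+\alpha$, then $[x\1_W]_\mu\leq C[x]_\theta$.
\end{lemma}
\begin{proof}
We restrict all matrices to $[0,4N)$ and use a commutator, as in~\cite{jaffard}.
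Let $\chi$ be the diagonal matrix with $\chi_k=0$ for $k\leq N$, $\chi_k=1$ for $k\geq2N$, and $\chi_k$ linear in between.
Put $G=A\chi-\chi A$.
Since $\chi Ax=\chi f=0$,
\begin{equation}\label{eq:comm}
\chi x=BGx.
\end{equation}
We have $G_{ik}=a_{ik}(\chi_k-\chi_i)$, so $|G_{ik}|\leq a_{ik}(i-k)/N\leq CN^{-\alpha}$.
By~\eqref{mono} and summation by parts, the variation of the row $i$ is at most
$$
\frac1N\sum_{k=0}^{i-1}\Big(a_{i,k+1}+(a_{i,k+1}-a_{ik})(i-k)\Big)\leq\frac2N\sum_{k=1}^ia_{ik}\leq CN^{-\alpha}.
$$
The columns are treated in the same way.
Thus Lemma~\ref{young}(b) applies to $G$ with $H=CN^{-\alpha}$.

If $\theta>0$, choose $\beta$ with $\mu-\theta<\beta<\min(\alpha,\mu)$.
If $\theta=0$, take $\beta=\mu$.
In both cases $0<\beta<\alpha$, the number $\theta'=1-\mu+\beta$ lies in $[\beta,1]$, and the pair $(\theta,\theta')$ is allowed in Lemma~\ref{young}(b).

Let $g=\sum_l\pm\1_{J_l}$ with at most $m$ disjoint intervals $J_l\subset W$, and put $y=B^Tg$.
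Theorem~\ref{thm:col} gives two estimates,
$$
\|y\|_1\leq CN^{\alpha-\beta}\sum_l|J_l|^\beta,\qquad
|y(J)|=|\langle g,B\1_J\rangle|\leq CN^{\alpha-\beta}|J|^\beta,
$$
where $J$ is any subinterval of $[0,4N)$.
For any $m'$ disjoint subintervals, the sum of the $\beta$th powers of their lengths is at most $(m')^{1-\beta}(4N)^\beta$.
Therefore $\nu_{m'}(y)\leq CN^\alpha\min(m,m')^{1-\beta}$ for all $m'$, and
$$
[y]_{\theta'}\leq CN^\alpha m^{\theta'-\beta}=CN^\alpha m^{1-\mu}.
$$
By~\eqref{eq:comm}, $\langle g,x\rangle=\langle y,Gx\rangle\leq Cm^{1-\mu}[x]_\theta$.
It remains to take the maximum over $g$.
\end{proof}

\begin{theorem}\label{thm:dec}
Under \eqref{size}--\eqref{gap}, for every $\eps>0$, all $j$ and all $n\geq2$,
\begin{gather}
\|A_n^{-1}\|_1+\|A_n^{-1}\|_\infty\leq C(\log n)^{\sigma(\alpha)+\eps}, \label{eq:norm}\\
|b_{j+n,j}|\leq Cn^{-\alpha}(\log n)^{\sigma(2\alpha)+\eps}. \label{eq:entry}
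\end{gather}
\end{theorem}
\begin{proof}
By symmetry it is enough to study the column $Be_0$.
Let $x$ be its restriction to $[0,2^q)$, $q\geq1$.
The partial sums of $x$ are $u_{i0}\in[0,\Lambda]$, so $[x]_0\leq\Lambda$.

Fix $0<\beta<\alpha$ and $0<\mu\leq1$, and put $\theta=(\mu-\beta)_+$.
Split $[0,2^q)$ into the $q$ windows $W_0=[0,2)$ and $W_s=[2^s,2^{s+1})$, $1\leq s<q$.
We have $[x\1_{W_s}]_\mu\leq C[x]_\theta$.
This is trivial for $s=0$ and follows from Lemma~\ref{smooth} for $s\geq1$.

If $m\geq q$, the windows cut any $m$ disjoint intervals into at most $2m$ pieces.
Let $m_s$ of the pieces of an extremal family lie in $W_s$. Then
$$
\nu_m(x)\leq C[x]_\theta\sum_sm_s^{1-\mu}\leq Cq^\mu m^{1-\mu}[x]_\theta.
$$
If $m<q$, the same bound follows from $\nu_m(x)\leq m\nu_1(x)$.
Hence $[x]_\mu\leq Cq^\mu[x]_{(\mu-\beta)_+}$.
After finitely many iterations we arrive at
\begin{equation}\label{eq:boot}
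[x]_\mu\leq Cq^{\sum_{k\geq0}(\mu-k\beta)_+}.
\end{equation}
Taking $\mu=1$ and $\beta$ close to $\alpha$ we obtain~\eqref{eq:norm}.

For~\eqref{eq:entry}, choose $q\geq2$ with $2^{q-1}\leq n<2^q$ and put $N=2^{q-2}$.
By~\eqref{eq:comm}, $b_{n0}=\langle y,Gx\rangle$, where $y$ is the row $n$ of $B$ restricted to $[0,2^q)$.
By reflection $y$ also satisfies~\eqref{eq:boot}.
For $1/2<\mu\leq1$, Lemma~\ref{young}(b) gives
$$
|b_{n0}|\leq CN^{-\alpha}[y]_\mu[x]_\mu\leq Cn^{-\alpha}q^{2\sum_{k\geq0}(\mu-k\beta)_+}.
$$
The last exponent tends to $\sigma(2\alpha)$ as $\mu\to1/2$ and $\beta\to\alpha$.
\end{proof}

\section{Boundedness of the inverse matrix in $p$--norms}\label{LP}
By~\eqref{eq:up}, the sum of $u_{ij}^2$ over $j\in I$ is at most $C|I|^\alpha$.
The boundedness of $B$ rests on a small improvement of this exponent.

\begin{lemma}\label{square}
There is $\eta=\eta(\alpha,\Lambda)\in(0,\alpha)$ such that $\sum_{j\in I}u_{ij}^2\leq C|I|^{\alpha-\eta}$ for every $i$ and every finite interval $I$.
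\end{lemma}
\begin{proof}
Let $Z(r)$ be the supremum of these sums over all $i$ and all $I$ with $|I|=r$.
It is non-decreasing in $r$, and $Z(1)\leq\Lambda^2$.
Fix $i$, put $\pi_j=u_{ij}$, and split an interval $I$ of length $2^qr$ into intervals $J_l$ of length $r$.
Let $\omega_l$ be the probability that the descending chain started at $i$ visits $J_l$.
On $J_l$ the sequence $\pi$ equals $\omega_l$ times a convex combination of rows of $U$. Therefore
\begin{equation}\label{eq:Z}
\sum_{j\in I}\pi_j^2\leq Z(r)\sum_l\omega_l^2.
\end{equation}

For $0\leq s\leq q$, let $J_l^s$ be $J_l$ together with the $2^sr$ sites to its left.
All $J_l^s$ lie in one interval $I'$ of length $2^{q+1}r$.
By~\eqref{eq:low}, $\pi(J_l^s)\geq c\omega_l(2^sr)^\alpha$.
Each site belongs to at most two of the intervals $J_l^0$, so
$$
cr^\alpha\sum_l\omega_l^2\leq(2^sr)^{-\alpha}\sum_l\pi(J_l^0)\pi(J_l^s)
\leq2(2^sr)^{-\alpha}\sum_{\substack{j,k\in I'\\|j-k|<2^{s+1}r}}\pi_j\pi_k.
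$$
We sum over $s$ and use \eqref{size}, \eqref{eq:ua} and \eqref{eq:up} in turn:
$$
qr^\alpha\sum_l\omega_l^2\leq C\sum_{j,k\in I'}\pi_j\pi_kt_{|j-k|}
\leq C\sum_{j\in I'}\pi_j\sum_{k\geq j}\pi_ka_{kj}\leq C\pi(I')\leq C(2^qr)^\alpha.
$$
Now~\eqref{eq:Z} gives $Z(2^qr)\leq(C/q)2^{q\alpha}Z(r)$, where $C$ does not depend on $q$ or $r$.
Fix $q>\max(2C,1/\alpha)$ and iterate.
This proves the lemma with $\eta=1/q$.
\end{proof}

\begin{theorem}\label{thm:lp}
Under \eqref{size}--\eqref{gap}, $\|B\|_p\leq C(\alpha,\Lambda,p)$ for every $1<p<\infty$.
Moreover, there is $\eta_p>0$ such that for every $w\geq1$ some matrix $B'$ supported in the band $0\leq i-j\leq w$ satisfies $\|B-B'\|_p\leq Cw^{-\eta_p}$.
\end{theorem}
\begin{proof}
Let $E$ be the block of $B$ with rows $[2N,4N)$ and columns $[0,N)$, and let $\eps>0$.
By Theorem~\ref{thm:dec}, $\|E\|_1+\|E\|_\infty\leq CN^\eps$, and the elements of $E$ are at most $CN^{\eps-\alpha}$ in modulus.

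Suppose first that $|f|\leq\1_F$ for a non-empty set $F\subset[0,N)$.
If $|F|\leq N^{\alpha-\eta/2}$, then
$$
\|Ef\|_1\leq CN^\eps|F|,\qquad\|Ef\|_\infty\leq CN^{\eps-\eta/2}.
$$
Otherwise let $x$ be the restriction of $Bf$ to $[0,4N)$.
Then $\|x\|_1\leq CN^\eps|F|$.
The partial sums of $x$ are elements of $Uf$, so Lemma~\ref{square} and the Cauchy--Schwarz inequality give
$$
\nu_1(x)\leq C(N^{\alpha-\eta}|F|)^{1/2}\leq CN^{-\eta/4}|F|.
$$
Apply Lemma~\ref{smooth} with $\mu=1$, $\theta=1-\alpha/2$, and then~\eqref{eq:int}.
In this case we get
$$
\|Ef\|_1\leq CN^{\eps-\alpha\eta/8}|F|,\qquad\|Ef\|_\infty\leq CN^\eps.
$$
In both cases $\|Ef\|_2^2\leq\|Ef\|_1\|Ef\|_\infty\leq CN^{2\eps-\alpha\eta/8}|F|$.

For a general $f$, let $f_1^*\geq\ldots\geq f_N^*$ be the moduli of its elements, and let $f_{N+1}^*=0$.
Then $f=\sum_k(f_k^*-f_{k+1}^*)g_k$, where $|g_k|\leq\1_{F_k}$ and $|F_k|=k$.
Since
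$$
\sum_{k=1}^N(f_k^*-f_{k+1}^*)\sqrt k\leq\sum_{k=1}^N\frac{f_k^*}{\sqrt k}\leq(1+\log N)^{1/2}\|f\|_2,
$$
we obtain $\|E\|_2\leq CN^{2\eps-\alpha\eta/16}$.
As $\eps$ is arbitrary, the Riesz--Thorin theorem yields $\|E\|_p\leq CN^{-\eta_p}$ with some $\eta_p>0$.

To each pair $(i,j)$ with $i-j\geq2$ assign the largest $N\in\{1,2,4,\ldots\}$ for which $\lfloor i/N\rfloor-\lfloor j/N\rfloor\geq2$.
This difference then equals $2$ or $3$.
Let $B^{(N)}$ consist of the elements of $B$ assigned to $N$.
It is made of $N\times N$ blocks on two block diagonals, and up to a shift each block is a submatrix of a block of the form $E$.
Hence $\|B^{(N)}\|_p\leq CN^{-\eta_p}$.
The elements with $i-j\leq1$ are bounded by Theorem~\ref{thm:col}, and $B^{(N)}$ is supported in $i-j<4N$.
Summation over $N$ proves both claims.
\end{proof}

\begin{remark}
Consider the equation $\int_0^\tau\mathcal K(\tau,s)x(s)\,ds=f(\tau)$.
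Let $\mathcal K$ be non-increasing in $\tau$ and non-decreasing in $s$, with $\lambda^{-1}\leq(\tau-s)^\alpha\mathcal K(\tau,s)\leq\lambda$.
Piecewise constant collocation at the right endpoints of a mesh with step $h$ gives $Ax=h^{\alpha-1}f$, where
$$
a_{ij}=h^{\alpha-1}\int_{jh}^{(j+1)h}\mathcal K((i+1)h,s)\,ds.
$$
Conditions \eqref{size} and \eqref{mono} hold uniformly in $h$, and so does \eqref{gap} if, for instance, $\lambda^2(2^{1-\alpha}-1)<1$.
Theorem~\ref{thm:lp} then gives the stability estimate $\|x\|_p\leq Ch^{\alpha-1}\|f\|_p$ for $1<p<\infty$, with $C$ independent of $h$ and of the number of steps.
The kernel may be discontinuous.
\end{remark}

\section{Examples}\label{EX}
The exponents in Theorem~\ref{thm:dec} are attained by arbitrarily small relative perturbations of the Toeplitz matrix $T=[t_{i-j}]_{i\geq j\geq0}$, although $\|T^{-1}\|_1=2$ by~\cite{fsz}.
The idea is that a monotone staircase in a distant block of rows copies earlier oscillations of the fundamental matrix.
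A copy of $m$ oscillations loses the factor $m^{-\alpha}$ in amplitude, and a matrix of size $n$ has room for about $\log n$ copies.
The $k$th round of copying therefore multiplies the $1$--norm by $(\log n)^{1-k\alpha}$.

\begin{theorem}\label{thm:ex}
For all $0<\alpha<1$ and $0<\delta<1$ there is a half--infinite matrix $A$ which satisfies \eqref{size}--\eqref{gap} for some $\Lambda$, has $(1-\delta)t_{i-j}\leq a_{ij}\leq t_{i-j}$, and for all sufficiently large $n$ satisfies
$$
\min\big(\|A_n^{-1}\|_1,\|A_n^{-1}\|_\infty\big)\geq c(\log n)^{\sigma(\alpha)},\qquad
\sup_j|b_{j+n,j}|\geq cn^{-\alpha}(\log n)^{\sigma(2\alpha)}.
$$
\end{theorem}
\begin{proof}
\emph{Step 1: staircase perturbations.}
Put $\eps=\alpha\delta/25$, $d=\lceil1/\alpha\rceil$ and $N_s=R^s$, where the integer $R\geq8$ will be chosen in Step~2.
Take $s_0\geq2$ such that $N_s\geq2s^d$ for $s\geq s_0$.
Let $\psi$ be the continuous function which vanishes outside $(1,4)$, equals $1$ on $[2,3]$, and is linear on $[1,2]$ and $[3,4]$.

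On each window $W_s=[N_s,4N_s)$, $s\geq s_0$, we shall choose a non-decreasing integer function $\kappa$ with $-1\leq\kappa(i)<N_s/2$.
Define
$$
\tilde a_{ij}=t_{i-j}-\eps N_s^{-\alpha}\psi(i/N_s)\1_{j\leq\kappa(i)}\qquad\mbox{for}\quad i\in W_s,
$$
and let the other rows of $\tilde A$ be those of $T$.
The rows are clearly monotone, and $\tilde a_{ij}\geq(1-4\eps)t_{i-j}\geq(1-\delta)t_{i-j}$.
The columns are monotone as well.
Indeed, $\kappa$ is non-decreasing and $\psi$ is $1$--Lipschitz, so for $i\in W_s$
$$
\tilde a_{ij}-\tilde a_{i+1,j}\geq t_{i-j}-t_{i+1-j}-\eps N_s^{-1-\alpha}
\geq\alpha(5N_s)^{-1-\alpha}-\eps N_s^{-1-\alpha}\geq0.
$$

Let $x=\tilde A^{-1}e_0$ and $h=Sx$, with $h_{-1}=0$.
By~\eqref{eq:ua}, $0\leq h_i\leq h_0=1$.
The equation $\tilde Ax=e_0$ takes the form
\begin{equation}\label{eq:force}
Tx=e_0+f,\qquad f_i=\eps N_s^{-\alpha}\psi(i/N_s)h_{\kappa(i)}\quad\mbox{for}\quad i\in W_s,
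\end{equation}
and $f_i=0$ outside the windows.
The restriction $x^s$ of $x$ to $[0,4N_s)$ depends only on the windows up to $W_s$, so $\kappa$ can be chosen recursively.
We say that $W_s$ has type $k\in\{0,\ldots,d-1\}$ if $s\equiv k \pmod d$.
We shall choose $\kappa$ so that for $0\leq k<d$ and all large $q$
\begin{equation}\label{eq:goal}
\nu_{q^{k+1}}(x^q)\geq cq^{\sigma_k},\qquad\mbox{where}\quad\sigma_k=\sum_{l=0}^k(1-l\alpha).
\end{equation}

\emph{Step 2: windows of type $0$.}
On these windows put $\kappa=0$.
Let $\bar u_k$ be the elements of the Toeplitz matrix $ST^{-1}$.
The sequence $t_k$ is log--convex, so the off-diagonal elements of $T^{-1}$ are non-positive~\cite{kaluza,fsz} and $\bar u_k$ is non-increasing.
Then~\eqref{eq:ua} gives $\bar u_k\leq(1+k)^{\alpha-1}$.

By~\eqref{eq:force}, $h_i=\bar u_i+\sum_{j\leq i}\bar u_{i-j}f_j$, and all terms are non-negative.
If $W_s$ has type $0$, then $f_j=\eps N_s^{-\alpha}$ on $[2N_s,3N_s]$, and~\eqref{eq:low} gives $h_{3N_s}\geq c_0\eps$.
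On the other hand, $f$ vanishes on $[N_s/2,N_s]$, so
$$
h_{N_s}\leq(N_s/2)^{\alpha-1}\Big(1+3\eps\sum_{s'<s}N_{s'}^{1-\alpha}\Big)\leq C_0\big(N_s^{\alpha-1}+\eps R^{\alpha-1}\big).
$$
Here $c_0$ and $C_0$ depend only on $\alpha$.
Fix $R$ with $C_0R^{\alpha-1}\leq c_0/4$.
Then $x((N_s,3N_s])\geq c_0\eps/2$ for all large $s$ of type $0$.
This proves~\eqref{eq:goal} for $k=0$.

\emph{Step 3: windows of type $k\geq1$.}
Put $m=(s-1)^k$ and $\ell=\lfloor N_s/(2m)\rfloor$.
Let $J_1,J_2,\ldots$ be the intervals which attain $\nu_m(x^{s-1})$, listed from left to right.
Starting at $2N_s$, lay down consecutive intervals $I_1^-,I_1^+,I_2^-,I_2^+,\ldots$ of length $\ell$, two for each $J_l$.
They lie in $[2N_s,3N_s)$.
Put $\kappa=\min J_l-1$ on $I_l^-$ and $\kappa=\max J_l$ on $I_l^+$, and extend $\kappa$ to $W_s$ by its first and last values.
Define
$$
g_l=\ell^{\alpha-1}T^T\big(\1_{I_l^+}-\1_{I_l^-}\big),\qquad g^s=\sum_l\sign(x(J_l))\,g_l.
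$$
By~\eqref{eq:force}, $\langle g_l,x\rangle=\eps(\ell/N_s)^\alpha x(J_l)$.
Therefore $\langle g^s,x\rangle\geq cm^{-\alpha}\nu_m(x^{s-1})$.

Each of the sequences $T^T\1_{I_l^\pm}$ is unimodal and bounded by $C\ell^{1-\alpha}$, so $\|g_l\|_\infty+\var g_l\leq C$.
To the right of $I_l^+$ the sequence $g_l$ vanishes.
At a site $j=\min I_l^--r$, $r\geq1$, its value is
$$
-\ell^{\alpha-1}\sum_{i\in I_l^-}(t_{i-j}-t_{i-j+\ell}).
$$
This is at most $(\ell/r)^{1+\alpha}$ in modulus, and it is monotone in $r$ because $t$ is convex.
It follows that $\|g^s\|_\infty\leq C$ and $\var g^s\leq Cm$.
It also follows that on $[0,N_s)$ both the modulus and the variation of $g^s$ are at most $m^{-\alpha}$.
Since $\nu_1(x^s)\leq1$, Lemma~\ref{young}(a) shows that this part of $g^s$ contributes at most $6m^{-\alpha}$ to $\langle g^s,x\rangle$. Hence
\begin{equation}\label{eq:copy}
\langle g^s\1_{W_s},x\rangle\geq m^{-\alpha}\big(c\,\nu_m(x^{s-1})-6\big).
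\end{equation}

Assume~\eqref{eq:goal} for $k-1$.
As $\sigma_{k-1}\geq1$, the right--hand side of~\eqref{eq:copy} is at least $cs^{\sigma_{k-1}-k\alpha}$ for large $s$.
Let $g$ be the sum of $g^s\1_{W_s}$ over the windows of type $k$ with $q/2\leq s\leq q$.
The windows are disjoint, so
$$
\|g\|_\infty\leq C,\qquad\var g\leq Cq^{k+1},\qquad\langle g,x^q\rangle\geq cq^{1+\sigma_{k-1}-k\alpha}=cq^{\sigma_k}.
$$
Lemma~\ref{young}(a) now gives~\eqref{eq:goal} for $k$.
In particular, $k=d-1$ yields $\|x^q\|_1\geq cq^{\sigma(\alpha)}$.

\emph{Step 4: a large corner element.}
For a large integer $L$, let $q$ be maximal with $Q=4N_q\leq L/2$. Then $q\geq c\log L$.
Take the section of $T$ with indices $0,\ldots,L$.
Replace its first $Q\times Q$ diagonal block by $\tilde A_Q$, and its last one by the image of $\tilde A_Q$ under $(i,j)\mapsto(L-j,L-i)$.
By Step~1 the resulting matrix $A'$ satisfies~\eqref{mono}.
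The first column of $B'=(A')^{-1}$ begins with $x^q$, and its last row ends with $y_i=x_{L-i}$, $L-Q<i\leq L$.

For a non-decreasing function $\kappa':(L-Q,L]\to[-1,Q)$, let $E_{ij}=\delta t_L\1_{j\leq\kappa'(i)}$ in the rows $i>L-Q$, and let the other rows of $E$ be zero.
The matrix $A^{(L)}=A'-E$ satisfies~\eqref{mono}, and its elements lie between $(1-\delta)t_{i-j}$ and $t_{i-j}$.
Since $EB'E=0$, its inverse is $B'+B'EB'$, with the corner element
\begin{equation}\label{eq:corner}
b'_{L0}+\delta t_L\sum_{i>L-Q}y_ih_{\kappa'(i)}.
\end{equation}

Let $k$ be the largest integer with $2k\alpha<1$, and put $m=q^{k+1}$ and $\nu=\nu_m(x^q)$.
Arrange the terms of the sum which attains $\nu$ in decreasing order.
Since $\sum_{l\leq m}l^{-1/2}\leq2\sqrt m$, for some $m'\leq m$ the term number $m'$ is at least $\nu/(2\sqrt{mm'})$.
Thus there are disjoint intervals $J_1,\ldots,J_{m'}$ in $[0,Q)$, listed from left to right, with $|x(J_l)|\geq\nu/(2\sqrt{mm'})$.
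Let $I_1,\ldots,I_{m'}$ be their images under $i\mapsto L-i$, also listed from left to right.

Put $\kappa'=-1$ before $I_1$, and $\kappa'=\max J_l$ in the gap which follows $I_l$.
On $I_l$ itself let $\kappa'$ be either $\min J_l-1$ or $\max J_l$.
All $2^{m'}$ choices are non-decreasing.
Switching the choice on $I_l$ changes~\eqref{eq:corner} by $\pm\delta t_L\,y(I_l)x(J_l)$.
So for some choice the modulus of~\eqref{eq:corner} is at least
$$
\frac{\delta t_L}{2}\sum_l|y(I_l)x(J_l)|\geq\frac{\delta t_L\nu^2}{8m}\geq cL^{-\alpha}q^{2\sigma_k-k-1}=cL^{-\alpha}q^{\sigma(2\alpha)}.
$$
We fix this choice.
By Step~3, the $1$--norm and the $\infty$--norm of the inverse of $A^{(L)}$ are at least $cq^{\sigma(\alpha)}$.

\emph{Step 5: one matrix.}
For a large $L_0$, place $A^{(L_0)},A^{(L_0+1)},\ldots$ consecutively along the diagonal, and put $a_{ij}=(1-\delta)t_{i-j}$ in the rest of the lower triangle.
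This matrix has unit diagonal and satisfies \eqref{size}--\eqref{gap}.
The inverses of the $A^{(L)}$ are diagonal blocks of $B$, which gives the bound for the elements.
For large $n$ the section $A_n$ contains the block with $L=\lfloor\sqrt n\rfloor$, which gives the bound for the norms.
\end{proof}

Two simpler examples show the role of the assumptions.

\begin{example}
The Toeplitz matrix generated by $t_0,t_0,t_1,t_1,\ldots$ satisfies \eqref{size} and \eqref{mono}, but not \eqref{gap}.
Its inverse is generated by $\bar u_0,-\bar u_0,\bar u_1,-\bar u_1,\ldots$
The signs alternate and $\sum_k\bar u_k=\infty$ by~\eqref{eq:low}, so the inverse is unbounded on every $l^p$.
\end{example}

\begin{example}
Take the Toeplitz matrix with the generating function $(1-z)^{\alpha-1}$, and multiply $a_{i0}$ by $1-\delta$ for odd $i$, where $0<\delta<1$.
All our conditions hold except the monotonicity of this one column.
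The first column of $B$ has the generating function
$$
(1-z)^{1-\alpha}+\frac\delta2-\frac\delta2\Big(\frac{1-z}{1+z}\Big)^{1-\alpha}.
$$
The singularity at $z=-1$ gives $|b_{i0}|\sim ci^{-\alpha}$.
Hence $\|A_n^{-1}\|_1\geq cn^{1-\alpha}$, and $B$ is unbounded on $l^p$ for $1\leq p\leq1/\alpha$.
\end{example}

\section{Conclusion}
Under \eqref{size}--\eqref{gap} with $0<\alpha<1$, the inverse matrix is bounded on $l^p$ for $1<p<\infty$ and can be approximated by band matrices at a polynomial rate.
Neither Toeplitz structure nor log--convexity is needed for this.
For $p=1$, $p=\infty$ and for individual elements there is a logarithmic loss.
Its worst--case exponents over all $\Lambda$ are $\sigma(\alpha)$ and $\sigma(2\alpha)$, and they already occur arbitrarily close to the Toeplitz matrix $T$.

We have not decided whether $\eps$ can be removed from Theorem~\ref{thm:dec}.
The harmonic case $\alpha=1$ is not covered by our proofs.

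\appendix
\section{Young's inequality for matrices with rows and columns of bounded variation}
\begin{proof}[Proof of Lemma~\ref{young}]
(a) For $0<z<H$, let the set $\{k:g_k>z\}$ consist of $m_z$ maximal intervals.
Each of them, except possibly the first, begins with an upcrossing of the level $z$.
Hence $\int_0^Hm_z\,dz\leq H+\var g\leq2Hm$.
Writing $g_+=\int_0^H\1_{g>z}\,dz$, we obtain
$$
|\langle g_+,x\rangle|\leq\int_0^H\Big(1+\frac{m_z}{m}\Big)\nu_m(x)\,dz\leq3H\nu_m(x).
$$
The negative part of $g$ is treated in the same way.

(b) We may assume that $H=[x]_\theta=[y]_{\theta'}=1$.
If $(\theta,\theta')=(0,1)$, part (a) gives $\|Gx\|_\infty\leq6$, which is enough.

Let $\theta+\theta'>1$, so that $\theta'>0$, and put $\delta_s=2^{-s\theta'}$ for $s\geq0$.
Moving from left to right, cut off consecutive shortest intervals $J$ with $|y(J)|\geq\delta_s$ for as long as possible.
Their number $m$ satisfies $m\delta_s\leq m^{1-\theta'}$, so $m\leq2^s$.
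Let $y^s$ be equal to $y(J)$ at the right endpoint of each such $J$, and zero elsewhere.
The partial sums of $y-y^s$ are smaller than $\delta_s$ in modulus. Therefore
$$
\nu_1(y-y^s)\leq2\delta_s,\qquad\|y^s\|_1\leq\nu_{2^s}(y)\leq2^s\delta_s,
$$
and $y^s=y$ for large $s$.

Put $z^0=y^0$ and $z^s=y^s-y^{s-1}$ for $s\geq1$.
Then $y=\sum_sz^s$, $\nu_1(z^s)\leq C\delta_s$ and $\|z^s\|_1\leq C2^s\delta_s$.
Part (a), applied to the columns of $G$, gives $\|G^Tz^s\|_\infty\leq C\delta_s$.
The bound for the rows gives $\var(G^Tz^s)\leq\|z^s\|_1\leq C2^s\delta_s$.
Using (a) once more, we get
$$
|\langle z^s,Gx\rangle|\leq C\delta_s\nu_{2^s}(x)\leq C2^{s(1-\theta-\theta')}.
$$
The sum over $s$ converges, and the lemma follows.
\end{proof}

\begin{thebibliography}{99}
\bibitem{bf} K.~S. Berenhaut and P.~T. Fletcher, \emph{On inverses of triangular matrices with monotone entries}, J. Inequal. Pure Appl. Math., 6 (2005), Art.~63.
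\bibitem{bmf} K.~S. Berenhaut, D.~C. Morton and P.~T. Fletcher, \emph{Bounds for inverses of triangular Toeplitz matrices}, SIAM J. Matrix Anal. Appl., 27 (2005), 212--217.
\bibitem{chant} Z.~A. Chanturiya, \emph{The modulus of variation of a function and its application in the theory of Fourier series}, Dokl. Akad. Nauk SSSR, 214 (1974), 63--66.
\bibitem{dknp} B.~Deroin, V.~Kleptsyn, A.~Navas and K.~Parwani, \emph{Symmetric random walks on $\mathrm{Homeo}^+(\mathbb R)$}, Ann. Probab., 41 (2013), 2066--2089.
\bibitem{fl} Y.~Feng and L.~Li, \emph{A class of monotonicity-preserving variable-step discretizations for Volterra integral equations and time fractional ordinary differential equations}, arXiv:2304.06293.
\bibitem{fsz} N.~Ford, D.~V. Savostyanov and N.~L. Zamarashkin, \emph{On the decay of elements of inverse triangular Toeplitz matrix}, arXiv:1308.0724 (2013). Journal version: SIAM J. Matrix Anal. Appl., 35 (2014), 1288--1302.
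\bibitem{grip} G.~Gripenberg, \emph{A Volterra equation with nonintegrable resolvent}, Proc. Amer. Math. Soc., 73 (1979), 57--60.
\bibitem{gk} K.~Gr\"ochenig and A.~Klotz, \emph{Norm-controlled inversion in smooth Banach algebras, II}, Math. Nachr., 287 (2014), 917--937.
\bibitem{jaffard} S.~Jaffard, \emph{Propri\'et\'es des matrices ``bien localis\'ees'' pr\`es de leur diagonale et quelques applications}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire, 7 (1990), 461--476.
\bibitem{kaluza} Th.~Kaluza, \emph{\"Uber die Koeffizienten reziproker Potenzreihen}, Math. Z., 28 (1928), 161--170.
\bibitem{ltz} H.-L. Liao, T.~Tang and T.~Zhou, \emph{Positive definiteness of real quadratic forms resulting from the variable-step approximation of convolution operators}, arXiv:2011.13383.
\bibitem{lr} T.~Lindvall and L.~C.~G. Rogers, \emph{Coupling of multidimensional diffusions by reflection}, Ann. Probab., 14 (1986), 860--872.
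\bibitem{mp} B.~Morris and Y.~Peres, \emph{Evolving sets, mixing and heat kernel bounds}, Probab. Theory Related Fields, 133 (2005), 245--266.
\bibitem{sw} D.~F. Shea and S.~Wainger, \emph{Variants of the Wiener--L\'evy theorem, with applications to stability problems for some Volterra integral equations}, Amer. J. Math., 97 (1975), 312--343.
\bibitem{siegmund} D.~Siegmund, \emph{The equivalence of absorbing and reflecting barrier problems for stochastically monotone Markov processes}, Ann. Probab., 4 (1976), 914--924.
\bibitem{vecchio} A.~Vecchio, \emph{A bound for the inverse of a lower triangular Toeplitz matrix}, SIAM J. Matrix Anal. Appl., 24 (2003), 1167--1174.
\bibitem{young} L.~C. Young, \emph{An inequality of the H\"older type, connected with Stieltjes integration}, Acta Math., 67 (1936), 251--282.
\end{thebibliography}
\end{document}
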